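# Link Scheduling and Power Control below 0 dB in Planar Wireless Networks: Logarithmic Approximation and Conditional Polylogarithmic Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well the shortest frame of a wireless network can be approximated by joint link scheduling and power control when the required signal-to-interference and noise ratio (SINR) γ is below one, as in spread-spectrum systems. We consider n links between half-duplex nodes in the plane. The nodes have a common power limit, which may be infinite, and the noise-normalized gains are within a fixed factor of a power law with exponent α > 2. Transferring the known algorithms to this regime costs a factor of order 1/γ. We give a deterministic polynomial-time algorithm whose frame is within O(log n) of the optimum for every 0 < γ ≤ 1, with a constant that does not depend on γ. We also approximate the largest number of transmissions in one slot within O(log(2/γ)). For the frame length, we show that a power of the logarithm is unavoidable when γ is part of the input, even on a line. A constant ratio would imply P = NP, and a ratio of (log n)^{1/4−ε} would give randomized quasi-polynomial algorithms for NP. Without a power limit, the optimum lies between Ω(D + γK) and O((D + γK) log n), where D is the maximum node degree and K is a local link density, and this logarithmic gap is attained.**

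***Index Terms*—Approximation algorithms, link scheduling, near-far problem, power control, SINR model, spread spectrum.**

## I. INTRODUCTION

A spread-spectrum receiver can decode a signal that is weaker than the interference around it. Its SINR threshold γ is then below one, and roughly 1/γ neighboring links may be able to share a time slot. Whether a scheduler can realize this gain depends on the near-far problem, because a single transmitter next to a receiver can still block it.

Behzad, Rubin, and Chakravarty [1] formulate the *integrated link scheduling and power control* (ILSP) problem. The task is to serve every designated link in the fewest slots, subject to SINR requirements, a power limit, and the condition that a node takes part in at most one transmission per slot. They give an integer program and a heuristic based on a graph of pairwise conflicts. They prove NP-completeness by setting γ = 0, where the problem becomes edge coloring. Scheduling under node conflicts alone goes back to Hajek and Sasaki [2].

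Approximation algorithms have been developed at the other end of the range, γ ≥ 1. Kesselheim ([3], [4]) approximates the largest set of simultaneous transmissions within a constant factor, also under a power limit, and this gives a frame within O(log n) of the optimum. For unlimited power in the plane with α > 2, Halldórsson and Tonoyan [5] obtain the ratio O(log\* ρ), where ρ is the ratio of the longest to the shortest link length. Geometric versions of the problem are NP-hard ([6], [7]), but it is noted in [5] that no stronger lower bounds on approximability were known.

The range between these two ends is much less understood. A slot that works at threshold γ can be split into O(1/γ) slots that work at threshold one, after the noise is rescaled ([8], [9]). The above algorithms therefore apply at the cost of an extra factor of order 1/γ. This forfeits the whole spreading gain, and it gives no guarantee once γ ≤ 1/n. Kesselheim [4] explicitly excludes SINR values below one, and shows that neither greedy nor ALOHA-like algorithms can exploit them.

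The obstacle is that direction now matters. Consider two tight clusters of nodes that are far apart. About 1/γ links from the first cluster to the second can share a slot, whereas two links in opposite directions cannot. For γ ≥ 1, by contrast, transmitters and receivers are interchangeable up to constant factors [5].

In this paper, we treat the whole range 0 < γ ≤ 1, for networks in the plane whose gains follow a power law with exponent α > 2 up to a fixed factor. We prove three results.

1. The ILSP problem, with its power limit and node constraints, can be approximated within O(log n), uniformly in γ (Theorem 8).
2. The largest set of simultaneous transmissions can be approximated within O(log(2/γ)), in place of O(1/γ) (Theorem 9).
3. When γ is part of the input, the frame length has no constant approximation ratio unless P = NP. It has no ratio (log n)^{1/4−ε} unless NP has randomized quasi-polynomial algorithms (Theorem 3).

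To our knowledge, the first is the first polylogarithmic guarantee in n that is uniform over thresholds below one, and the third is the first superconstant hardness result for geometric SINR scheduling. The hard instances use thresholds that tend to zero as the network grows, so they say nothing about a fixed γ.

Our main tool is a partition of any planar link set into O(log n) classes (Theorem 6). Within a class, nearby links have compatible directions, and each link interacts only with a bounded multiple of the local density. The partition does not depend on γ.

Several ingredients are borrowed. Centroid decompositions were used to orient paths in a tree by Medvedovsky et al. [10]. We combine this idea with shifted quadtrees [11] and with tree decompositions whose pieces have few boundary vertices [12]. The power recursion in Lemma 4 is Kesselheim's [3], and the separation of strong from weak links follows [4]. The hardness proof uses the relation between arc colorings and vertex colorings in [13].

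Section II gives the model. Section III presents the lower bounds. Section IV develops the partition, and Section V gives the algorithms. Section VI concludes.

## II. SYSTEM MODEL

The nodes are points in the plane. A link $k$ is an ordered pair $(s_k,r_k)$ of distinct nodes, and its length is $l_k=|s_k-r_k|$. We are given a set $L$ of $n\ge2$ links, which may share nodes.

Let $g(x,y)=G_{xy}/\eta_y$ be the propagation gain from $x$ to $y$ divided by the noise power at $y$. For fixed constants $\alpha>2$ and $\sigma\ge1$, we assume that

$$|x-y|^{-\alpha}\le g(x,y)\le\sigma|x-y|^{-\alpha}\qquad(x\ne y).\tag{1}$$

The gains need not be reciprocal. The threshold $\gamma\in(0,1]$ and the power limit $P_{\max}\in(0,\infty]$ are part of the input. **The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $\sigma$.** Running times count arithmetic operations, and are polynomial in $n$ and the bit length of the coordinates.

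In the absence of interference, link $k$ needs the power $p_k=\gamma/g(s_k,r_k)$. By (1),

$$\gamma l_k^\alpha/\sigma\le p_k\le\gamma l_k^\alpha.\tag{2}$$

We assume that $p_k\le P_{\max}$ for all $k$. Link $k$ is *strong* if $p_k\le P_{\max}/4$, and *weak* otherwise.

*Definition 1.* A set $S\subseteq L$ is *feasible* if no two of its links share a node and there are finite powers $0<P_k\le P_{\max}$ such that

$$P_k\ge p_k\Big(1+\sum_{j\in S\setminus\{k\}}g(s_j,r_k)P_j\Big),\qquad k\in S.\tag{3}$$

Relation (3) is the SINR requirement. Subsets of feasible sets are feasible. A *frame* is a partition of $L$ into feasible sets, and $T^*$ denotes the minimum number of sets in a frame. In every slot, the powers can be replaced by the solution of (3) with equality. This solution is componentwise minimal, so it is strongly Pareto optimal as required in [1].

We order the links by length, breaking ties arbitrarily, and write $j\prec i$ if $j$ comes before $i$. Let $\delta_{ij}$ be the smallest distance between an endpoint of $i$ and an endpoint of $j$. Let $D$ be the largest number of links at one node.

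*Definition 2.* For a link $j$, let $E_j=\{i\in L: i\succeq j,\ \delta_{ij}\le l_j\}$. The *density* of a nonempty set $X\subseteq L$ is

$$K(X)=\max_{j\in X}|E_j\cap X|.$$

We write $K=K(L)$.

## III. LOWER BOUNDS FOR THE ILSP PROBLEM

We begin with two packing estimates.

*Lemma 1.* Let $X\subseteq L$ and $t>0$.

(a) For $R\ge t$, at most $O((R/t)^2K(X))$ links of $X$ have length at least $t$ and an endpoint in a given disk of radius $R$.

(b) The links of $X$ that have length at most $t$ and an endpoint in a given square of side $t$ satisfy $\sum l_j^\alpha=O(K(X)\,t^\alpha)$.

*Proof.* For (a), cover the disk by $O((R/t)^2)$ squares of diameter $t$. Consider the links of length at least $t$ with an endpoint in one square, and let $j$ be the first of them in the order. All of them belong to $E_j$.

For (b), part (a) shows that $O(4^aK(X))$ of the links have length in $(2^{-a-1}t,2^{-a}t]$. The series $\sum_{a\ge0}4^a2^{-\alpha a}$ converges because $\alpha>2$. ■

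*Lemma 2.* If $S$ is feasible, then $|S\cap E_j|=O(1/\gamma)$ for every $j\in L$. Consequently, $K(S)=O(1/\gamma)$ and

$$T^*=\Omega(D+\gamma K).\tag{4}$$

*Proof.* Let $k\prec i$ belong to $S\cap E_j$. Then $\delta_{ik}\le3l_j\le3l_k$. One of the distances $|s_i-r_k|$ and $|s_k-r_i|$ is therefore at most $4l_k$, and the other is at most $5l_i$.

Fix powers that satisfy (3), and put $a_{ik}=p_i\,g(s_k,r_i)P_k/P_i$ for distinct $i,k\in S$. Then $\sum_ka_{ik}\le1$ for each $i$. For two links of $S\cap E_j$, relations (1) and (2) give

$$a_{ik}a_{ki}=p_ip_k\,g(s_k,r_i)\,g(s_i,r_k)\ge(\gamma/\sigma)^2\,20^{-\alpha}.$$

Let $m=|S\cap E_j|$. Summing $a_{ik}+a_{ki}\ge2\sqrt{a_{ik}a_{ki}}$ over all pairs gives

$$m\ge m(m-1)(\gamma/\sigma)\,20^{-\alpha/2}.$$

Hence $m=O(1/\gamma)$. Applying this to each slot of an optimum frame gives $K=O(T^*/\gamma)$. Finally, $T^*\ge D$ by the node constraints. ■

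The bound (4) ignores the directions of the links. The next theorem shows that directions can cost a logarithmic factor, and that their cost is hard to estimate.

*Theorem 3.* Fix $\alpha>2$. Consider instances whose nodes lie on a line, with $g(x,y)=|x-y|^{-\alpha}$, with no two links sharing a node, and with $\gamma$ part of the input. The power limit is any fixed $P_{\max}\in[1,\infty]$.

(a) Unless P = NP, no polynomial-time algorithm finds a frame within a constant factor of $T^*$.

(b) Let $0<\varepsilon<1/4$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, no polynomial-time algorithm finds a frame within a factor $O((\log n)^{1/4-\varepsilon})$ of $T^*$.

(c) For infinitely many $n$, there are such instances with $D+\gamma K\le2$ and $T^*\ge\frac12\log_2n$.

*Proof.* See Appendix B.

## IV. ORIENTED SETS OF LINKS

In this section, we identify sets of links for which the bound (4) can be attained up to a constant. We then partition an arbitrary network into few such sets.

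*Definition 3.* A set $X$ is *oriented* if

$$|s_i-r_k|\ge\tfrac12\min\{l_i,l_k\}\qquad\text{for all }i,k\in X.$$

For $j\prec i$, put

$$w_{ij}=w_{ji}=\Big(\frac{l_j}{\max\{l_j,\delta_{ij}\}}\Big)^{\alpha}.$$

The *load* of $X$ is $W(X)=\max_{i\in X}\sum_{j\in X\setminus\{i\}}w_{ij}$.

An oriented set may have many transmitters close together, or many receivers close together. It only keeps transmitters away from receivers.

Let $C_0=\sigma^28^\alpha$ and $\varepsilon_0=1/(16C_0)$.

*Lemma 4.* Let $S$ be an oriented set of strong links, no two of which share a node. If $\gamma W(S)\le\varepsilon_0$, then $S$ is feasible.

*Proof.* Let $j\prec i$ in $S$. Both $|s_i-r_j|$ and $|s_j-r_i|$ are at least $\frac12\max\{l_j,\delta_{ij}\}$. Hence

$$\max\{p_jg(s_i,r_j),\ p_jg(s_j,r_i)\}\le\sigma2^\alpha\gamma\,w_{ij}.\tag{5}$$

Now let $j\prec i$ and $j\prec k$, where $i=k$ is allowed. Since $S$ is oriented,

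$$|s_i-r_k|\le|s_i-r_j|+l_j+|s_j-r_k|\le4\max\{|s_i-r_j|,|s_j-r_k|\}.$$

So one of the gains $g(s_i,r_j)$ and $g(s_j,r_k)$ is at most $\sigma4^\alpha g(s_i,r_k)$. Applying (5) to the other gain, we obtain

$$p_j\,g(s_i,r_j)\,g(s_j,r_k)\le C_0\gamma\,(w_{ij}+w_{jk})\,g(s_i,r_k).\tag{6}$$

Assign powers from the longest link to the shortest by

$$P_k=2p_kI_k^+,\qquad I_k^+=1+\sum_{i\succ k}g(s_i,r_k)P_i,$$

where all sums range over $S$. Let $I_k^-=\sum_{j\prec k}g(s_j,r_k)P_j$. Substituting the definition of $P_j$ and using (5) and (6), we get

$$\begin{aligned}I_k^-&=2\sum_{j\prec k}p_jg(s_j,r_k)+2\sum_{i}P_i\sum_{j\prec i,\ j\prec k}p_j\,g(s_i,r_j)\,g(s_j,r_k)\\&\le2C_0\varepsilon_0+4C_0\varepsilon_0\sum_ig(s_i,r_k)P_i\\&\le\tfrac14\big(I_k^++I_k^-+g(s_k,r_k)P_k\big).\end{aligned}$$

Since $g(s_k,r_k)P_k=2\gamma I_k^+\le2I_k^+$, it follows that $I_k^-\le I_k^+$. Thus $P_k\ge p_k(I_k^++I_k^-)$, which is (3).

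If all longer links obey the power limit, then (5) gives

$$P_k\le2p_k+2C_0\varepsilon_0P_{\max}\le P_{\max}.$$

By induction, all links obey it. ■

The node constraints and the load can be handled simultaneously, so that their costs add. We use the local search that Lovász [14] introduced for graph decompositions.

*Lemma 5.* An oriented set $X$ of strong links, with at most $D'$ links at any node, can be partitioned in polynomial time into at most $2D'+\lceil2\gamma W(X)/\varepsilon_0\rceil$ feasible sets.

*Proof.* Let $\beta=\varepsilon_0/(2\gamma)$, and open $2D'+\lceil W(X)/\beta\rceil$ slots. Place the links greedily so that no two links in a slot share a node.

Suppose that some link $i$ has total weight $\sum_jw_{ij}>2\beta$ to the other links in its slot. At most $2D'-2$ slots contain another link that shares a node with $i$. Fewer than $W(X)/\beta$ slots have total weight more than $\beta$ to $i$. Move $i$ to a slot of neither kind.

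Each move lowers the sum of the weights inside slots by more than $\beta\ge\varepsilon_0/2$. This sum is initially at most $n^2$, so the process stops after $O(n^2)$ moves. Every slot then satisfies the hypotheses of Lemma 4. ■

*Theorem 6.* Any nonempty set $X\subseteq L$ can be partitioned in polynomial time into $O(\log n)$ oriented classes, each of load $O(K(X))$. Moreover, some $O(\log(2K(X)))$ of the classes together contain at least half of the links of $X$.

*Proof.* Write $\kappa=K(X)$.

*1) Cells.* For each $\tau\in\{0,\frac13\}^2$, consider the grid whose cells at level $e\in\mathbb Z$ are

$$2^e\big(z+(-1)^e\tau+[0,1)^2\big),\qquad z\in\mathbb Z^2.$$

Each cell is the union of four cells of the next lower level. Thus two cells of one grid are nested or disjoint.

Give link $i$ the level $e$ with $12l_i<2^e\le24l_i$. In each coordinate, the level-$e$ grid lines of the two shifts are at least $2^e/3>4l_i$ apart. Hence one of the four grids has a level-$e$ cell $Q_i$ that contains the closed disk of radius $2l_i$ about $s_i$. Assign $i$ to such a grid. We treat each grid separately from now on.

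The cell $Q_i$ contains every point within distance $l_i$ of an endpoint of $i$. If $j\prec i$ and $\delta_{ij}\le l_i$, then $Q_j$ meets $Q_i$ and its level is not higher. Therefore,

$$j\prec i\ \text{ and }\ \delta_{ij}\le l_i\quad\Longrightarrow\quad Q_j\subseteq Q_i.\tag{7}$$

Form the forest whose vertices are the cells $Q_i$ and their ancestors, up to the highest level that occurs. Each cell is joined to its parent. Let $h(Q)$ denote the side of a cell $Q$. The *zone* $Z_i$ of link $i$ is the set of vertices $Q$ with

$$Q\subseteq Q_i\qquad\text{and}\qquad\operatorname{dist}(Q,\{s_i,r_i\})\le h(Q).$$

The zone contains $Q_i$. It also contains the parent of each of its other members, so it is connected.

*2) Separators.* We delete vertices of the forest in phases $q=\lceil\log_2n\rceil,\dots,1,0$. A *piece* is a connected component of the undeleted vertices. Its *ports* are the deleted vertices adjacent to it, and its *size* is the number of links $i$ with $Q_i$ in the piece. At the start of phase $q$, every piece will have size at most $2^q$ and at most two ports. Each phase has two rounds.

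In the first round, delete a centroid from every piece of size more than $2^{q-1}$. Here a centroid is a vertex whose deletion leaves pieces of at most half the size. The new pieces have at most three ports. A port is adjacent to exactly one vertex of its piece, so each deletion creates at most one piece with three ports.

In the second round, consider each piece with three ports and the three vertices adjacent to these ports. Delete the vertex common to the three paths that join them in pairs. Each resulting piece has at most one old port and one new port. This restores the invariant.

After phase 0, every $Q_i$ has been deleted. The *center* of link $i$ is the first vertex of $Z_i$ to be deleted, and the *round* of $i$ is the round in which this happens. The center is well defined: at the start of that round, $Z_i$ lies in one piece, and that piece loses only one vertex. In particular, two links with the same round and different centers have their zones in different pieces at the start of that round.

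*3) Classes.* Let link $i$ have a center with side $h$ and midpoint $z$. Then $l_i\ge h/24$, and an endpoint of $i$ lies within $2h$ of $z$. By Lemma 1(a),

$$\text{each vertex is the center of }O(\kappa)\text{ links.}\tag{8}$$

We give $i$ one of a constant number of types.

- If $l_i\ge8h$, its type is *outward* when $|s_i-z|\le2h$, and *inward* otherwise. In the inward case, $|r_i-z|\le2h$.
- If $l_i<8h$, then $|s_i-z|\le10h$. Divide the square of side $20h$ about $z$ into subsquares of side $h/100$. The type of $i$ is the position of a subsquare that contains $s_i$.

A *class* consists of the links with the same grid, round, and type. There are $O(\log n)$ classes.

*4) Each class is oriented.* Let $i$ and $k$ have the same center and type. If they are inward, then $|r_i-r_k|\le4h\le l_i/2$, so $|s_i-r_k|\ge l_i/2$. For every other type, $|s_i-s_k|\le l_k/2$, so $|s_i-r_k|\ge l_k/2$.

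Now let $j\prec i$ be in the same class and have different centers. Suppose that $\delta_{ij}\le l_j$. Then $Q_j$ contains an endpoint of $i$, and $Q_j\subseteq Q_i$ by (7). So $Q_j\in Z_i\cap Z_j$, although the two zones lie in different pieces. Hence $\delta_{ij}>l_j$, and the pair satisfies Definition 3.

*5) Each class has load $O(\kappa)$.* Fix a link $i$. We divide the other links $j$ of its class into four groups.

- *Links with $j\succ i$.* For $a\ge0$, Lemma 1(a) shows that $O(4^a\kappa)$ of them have $\delta_{ij}\le2^al_i$. Their total weight is $O(\kappa\sum_a4^a2^{-\alpha a})=O(\kappa)$.

- *Links with $j\prec i$ and $\delta_{ij}>l_i$.* Here $\delta_{ij}\ge\max\{l_i,|s_j-s_i|/3\}$. Tile the plane by squares of side $l_i$. By Lemma 1(b), the links with their transmitter in a square at distance $al_i$ from $s_i$ have total weight $O(\kappa(1+a)^{-\alpha})$. Since $\alpha>2$, the sum over all squares is $O(\kappa)$.

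- *Links with the same center as $i$.* Each has weight at most one, and there are $O(\kappa)$ of them by (8).

- *The remaining links.* These have $j\prec i$, $\delta_{ij}\le l_i$, and a different center. Consider the piece that contains $Z_i$ at the start of the common round. By (7), $Q_j$ is a descendant of $Q_i$, and it lies outside this piece. So the path from $Q_i$ down to $Q_j$ passes through a port $B$ of the piece. The port has already been deleted, so $B\notin Z_i$. Since $B\subseteq Q_i$, both endpoints of $i$ are farther than $h(B)$ from $B$. Link $j$ lies inside $B$, so $l_j\le h(B)$ and $w_{ij}\le(l_j/h(B))^\alpha$. By Lemma 1(b), the links that belong to one port have total weight $O(\kappa)$. The piece has at most three ports.

*6) Half of the links.* The first round of phase $q$ deletes at most $|X|/2^{q-1}$ vertices in each grid, and the second round deletes no more than the first. By (8), $O(\kappa|X|/2^q)$ links have their round in phase $q$. For a large enough constant $C$, the phases with $2^q>C\kappa$ therefore account for at most $|X|/2$ links. The other phases give $O(\log(2\kappa))$ classes. ■

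## V. THE SCHEDULING AND POWER CONTROL ALGORITHMS

### A. Minimizing the Frame Length

Theorem 6 and Lemma 5 take care of the strong links. Weak links all have comparable lengths, which makes their directions easy to control. However, they tolerate very different amounts of interference, so they need a separate argument.

*Lemma 7.* Given a nonempty set $Y$ of weak links, one can find in polynomial time a feasible subset of $Y$ whose size is within a constant factor of the largest.

*Proof.* See Appendix A.

> **Input:** An instance of the ILSP problem that satisfies (1), with $0<\gamma\le1$.
>
> **Step 1.** Partition the strong links into oriented classes by Theorem 6.
>
> **Step 2.** Split each class into slots by Lemma 5.
>
> **Step 3.** While weak links remain, give a new slot to the set found among them by Lemma 7.
>
> **Step 4.** In every slot, use the powers that satisfy (3) with equality.

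Figure 1. Outline of the algorithm.

*Theorem 8.* Under the assumptions of Section II, for every $0<\gamma\le1$ and every $P_{\max}$, the algorithm of Fig. 1 runs in polynomial time and returns a frame of length $O(T^*\log n)$.

*Proof.* By Theorem 6 and Lemma 5, Steps 1 and 2 use $O((D+\gamma K)\log n)$ slots. This is $O(T^*\log n)$ by (4).

Let $Y$ be the set of weak links that remain at some point of Step 3. Some slot of an optimum frame contains at least $|Y|/T^*$ of them. The next iteration therefore removes $\Omega(|Y|/T^*)$ links, and Step 3 ends after $O(T^*\log n)$ iterations. ■

*Corollary 8.1.* If every link is strong, and in particular if $P_{\max}=\infty$, then

$$\Omega(D+\gamma K)\le T^*\le O\big((D+\gamma K)\log n\big).$$

By Theorem 3(c), the ratio between these bounds cannot be improved by more than a constant.

The corollary also quantifies the benefit of spreading. Let $P_{\max}=\infty$, and write $T^*(\gamma)$ for the optimum at threshold $\gamma$. Lemma 2 at threshold one gives $K=O(T^*(1))$. Hence

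$$T^*(\gamma)=O\big((D+\gamma\,T^*(1))\log n\big).$$

Up to a logarithmic factor, the frame thus shrinks in proportion to $\gamma$ until it reaches the edge-coloring bound $D$, wherever the nodes are placed.

### B. Filling a Single Slot

For one slot, the last statement of Theorem 6 gives a ratio that does not depend on $n$.

*Theorem 9.* Under the assumptions of Section II, one can find in polynomial time a feasible subset of $L$ whose size is within a factor $O(\log(2/\gamma))$ of the largest.

*Proof.* At least half of the links of a largest feasible set are strong, or at least half are weak. By Lemma 7, it suffices to treat the strong links and return the better of the two answers.

Let $\kappa=\lceil1/\gamma\rceil$. Scan the strong links from the shortest to the longest, starting with $R=\emptyset$. Add link $i$ to $R$ if it shares no node with a link of $R$ and $K(R\cup\{i\})\le\kappa$.

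Let $S$ be any feasible set of strong links. We claim that $|S|=O(|R|)$. At most $2|R|$ links of $S$ are rejected because of a shared node. Suppose that $i\in S$ is rejected because of the density. Then there is a link $j\in R$ such that $i\in E_j$ and $E_j$ already contains $\kappa$ links of $R$. Charge $i$ to each of these $\kappa$ links.

If $i$ is charged to $k$, then $i\succ k$ and $\delta_{ik}\le3l_j\le3l_k$. By Lemmas 1(a) and 2, each $k\in R$ receives $O(K(S))=O(\kappa)$ charges. So $O(|R|)$ links of $S$ are rejected because of the density, which proves the claim.

Apply Theorem 6 to $R$. Some class has size $\Omega(|R|/\log(2/\gamma))$ and load $O(1/\gamma)$. By Lemma 5 with $D'=1$, this class splits into $O(1)$ feasible sets. Return the largest of them. ■

## VI. CONCLUSIONS

We have studied the ILSP problem at SINR thresholds below one, for planar networks whose gains follow a power law with exponent greater than two up to a fixed factor. The frame length can be approximated within $O(\log n)$ uniformly in the threshold, and one slot can be filled within $O(\log(2/\gamma))$ of the maximum. When the threshold is part of the input, some power of $\log n$ is necessary for the frame length, unless NP has randomized quasi-polynomial algorithms.

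We have not determined that power, which lies between $1/4$ and $1$. By Theorem 3(c), a ratio $o(\log n)$ would need a stronger lower bound than $D+\gamma K$. We also leave open whether the frame length has an approximation ratio that is polylogarithmic in $1/\gamma$ and independent of $n$.

## APPENDIX A

*Proof of Lemma 7.* Put $\theta_k=1/p_k-1/P_{\max}\ge0$. In a feasible set $S$ of weak links, all powers lie in $(P_{\max}/4,P_{\max}]$. So (3) implies

$$\sum_{j\in S\setminus\{k\}}g(s_j,r_k)\le4\theta_k,\qquad k\in S.\tag{9}$$

Conversely, suppose that no two links of $S$ share a node and that these sums are at most $\theta_k$. Then $S$ is feasible with all powers equal to $P_{\max}$. A link with $\theta_k=0$ is feasible only on its own. We keep one singleton as a candidate answer and discard all such links.

*1) Fixing the directions.* Let $\ell$ be the largest length in $Y$. By (2), all lengths in $Y$ are at least $c\ell$, where $c=(4\sigma)^{-1/\alpha}$. Tile the plane by squares of side $c\ell/4$. Group the links by the coordinates, modulo $M=\lceil8/c\rceil+1$, of the square that contains the transmitter.

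For $j$ and $k$ in one group, either $|s_j-s_k|\le l_k/2$ or $|s_j-s_k|\ge2\ell$. In both cases,

$$\Omega(\ell+|s_j-s_k|)\le|s_j-r_k|\le\ell+|s_j-s_k|.\tag{10}$$

There are $O(1)$ groups, so it suffices to solve the problem in each group and return the best answer.

Within a group, define

$$\lambda_k=\max\{\ell,\theta_k^{-1/\alpha}\},\qquad d_{jk}=\lambda_j+\lambda_k+|s_j-s_k|,\qquad J_{jk}=d_{jk}^{-\alpha}.$$

The function $d$ is symmetric and satisfies the triangle inequality. Write $J(A,k)=\sum_{j\in A}J_{jk}$. Since $J_{kk}\le\theta_k$ and $J_{jk}\le g(s_j,r_k)$, relation (9) gives $J(S,k)\le5\theta_k$ for every feasible set $S$ and every $k\in S$.

*2) Selection.* Scan the group in order of nonincreasing $\theta_k$, starting with $R=\emptyset$. Add $k$ to $R$ if it shares no node with a link of $R$ and $J(R,k)\le\theta_k$.

Let $S$ be a feasible subset of the group. We claim that $|S|=O(|R|)$. At most $2|R|$ links of $S$ are rejected because of a shared node. Let $S'$ be the set of its other rejected links, and suppose that $S'$ is nonempty. Then

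$$J(S',k)\le5\theta_k\le5J(R,k),\qquad k\in S'.\tag{11}$$

We use an equilibrium measure, as in classical potential theory. Let $\mu$ minimize $\sum_{j,k}J_{jk}\mu_j\mu_k-2\sum_k\mu_k$ over the nonnegative vectors on $S'$. A minimizer exists because all entries of $J$ are positive. Put $U(y)=\sum_kJ_{yk}\mu_k$. The optimality conditions give $U\ge1$ on $S'$, with equality on the support of $\mu$.

For any link $y$ of the group, choose $x$ in the support with $d_{xy}$ smallest. Then $d_{xk}\le2d_{yk}$ for all $k$ in the support, so $U(y)\le2^\alpha U(x)=2^\alpha$. Using (11),

$$|S'|\le\sum_{y\in S'}U(y)=\sum_k\mu_kJ(S',k)\le5\sum_k\mu_kJ(R,k)=5\sum_{y\in R}U(y)\le5\cdot2^\alpha|R|.$$

This proves the claim. It remains to split $R$ into $O(1)$ feasible sets.

*3) Interference inside $R$.* For an integer $e$, let

$$R_e=\{j\in R:2^{e-1}<\theta_j\le2^e\},\qquad\lambda=\max\{\ell,2^{-e/\alpha}\}.$$

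The links of $R_e$ have $\lambda\le\lambda_j\le2\lambda$. Consider those with their transmitter in one square of side $\lambda$. Any two of them have $J_{jk}\ge(6\lambda)^{-\alpha}$, and the last of them passed the selection test. Their number is thus at most $1+2^e(6\lambda)^\alpha=O(2^e\lambda^\alpha)$.

Summing over a tiling by such squares and using $\alpha>2$, we get $J(R_e,k)=O(2^e)$ for every link $k$. Now fix $k\in R$. The links selected before $k$ contribute at most $\theta_k$ to $J(R,k)$. All other links of $R$ lie in sets $R_e$ with $2^e<2\theta_k$. Hence

$$J(R,k)=O(\theta_k),\qquad k\in R.\tag{12}$$

*4) Splitting $R$.* Draw an arc from $k$ to another link $j$ of $R$ if

$$\lambda_k>\ell,\qquad\lambda_j\le\lambda_k,\qquad|s_j-s_k|\le\lambda_k.$$

Such an arc has $J_{jk}\ge3^{-\alpha}\theta_k$, so all outdegrees are $O(1)$ by (12). Every subgraph therefore has bounded average degree, and the graph can be colored greedily with $O(1)$ colors.

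Two distinct links of one color have $d_{jk}\le3(\ell+|s_j-s_k|)$. By (1) and (10), they satisfy $g(s_j,r_k)=O(J_{jk})$. So within a color, the interference sum at each link $k$ is at most $C\theta_k$ for a constant $C$.

We finish with the two-pass argument of [8]. Scan the links of one color in any order. Place each link $k$ in one of $\lceil2C\rceil$ parts in which the earlier links contribute at most $\theta_k/2$ to its interference sum. Repeat this within each part in the reverse order. In every resulting set, the interference sum at each link $k$ is at most $\theta_k$, so the set is feasible. The largest of these $O(1)$ sets has size $\Omega(|R|)$. ■

## APPENDIX B

We use two published results on approximating the chromatic number $\chi$ of an $N$-vertex graph in polynomial time. For every fixed $\varepsilon>0$:

- the ratio $N^{1-\varepsilon}$ is impossible unless P = NP [15];
- the ratio $N/2^{(\log N)^{3/4+\varepsilon}}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$ [16].

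*Proof of Theorem 3.* Let $H$ be a graph on $\{1,\dots,N\}$ with at least one edge. For each edge $uv$, create a link from vertex $u$ to vertex $v$ and a link from $v$ to $u$. There are $n\le N^2$ links. Put

$$\gamma=\frac1{2n(2N)^{\lceil\alpha\rceil}},\qquad\xi=\frac{\gamma}{8N}.$$

Give every link two nodes of its own. Place the nodes that belong to vertex $v$ at distinct, equally spaced points of the interval $[v,v+\xi]$. The instance has polynomial size. Nodes that belong to different vertices are at distance between $1/2$ and $N$.

*Claim.* A set $S$ is feasible if and only if no vertex has both an incoming and an outgoing link in $S$.

Suppose that no vertex has both, and give every link power one. Every transmitter of $S$ is at distance at least $1/2$ from every receiver of $S$. So every SINR is at least

$$\frac{N^{-\alpha}}{1+n2^\alpha}\ge\gamma.$$

Conversely, suppose that link $i$ enters a vertex and link $k$ leaves it. Then $|s_k-r_i|\le\xi$ and $|s_i-r_k|\le N$. In the notation of the proof of Lemma 2, any powers would give

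$$a_{ik}a_{ki}=\gamma^2\Big(\frac{l_il_k}{|s_k-r_i|\,|s_i-r_k|}\Big)^\alpha\ge\gamma^2\Big(\frac1{4\xi N}\Big)^\alpha=\gamma^2\Big(\frac2\gamma\Big)^\alpha>1.$$

This contradicts (3) and proves the claim. In particular, the feasible sets of this instance are exactly the independent sets of the Power-based Interference Graph of [1].

Given a frame with $T$ slots, color each vertex by the set of slots in which it has an outgoing link. For an edge $uv$, the slot of the link from $u$ to $v$ belongs to the set of $u$ and not to the set of $v$. We obtain a proper coloring of $H$ with at most $2^T$ colors.

Conversely, write the colors of an optimum coloring as binary strings of length $\lceil\log_2\chi\rceil$. For each position, use one slot for the links that go from bit 0 to bit 1, and one slot for the links that go from bit 1 to bit 0. These slots are feasible by the claim, and they cover all links. Since $\chi\ge2$,

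$$\log_2\chi\le T^*\le2\lceil\log_2\chi\rceil\le4\log_2\chi.\tag{13}$$

A frame of length at most $rT^*$ thus yields a coloring with at most $\min\{N,\chi^{4r}\}$ colors. Distinguishing whether or not $\chi\ge N^{1/(4r)}$, we find that

$$\frac{\min\{N,\chi^{4r}\}}{\chi}\le N^{1-1/(4r)}=\frac{N}{2^{(\log_2N)/(4r)}}.$$

A constant $r$ therefore implies P = NP by [15], which proves (a). If $r=O((\log n)^{1/4-\varepsilon})$, then for large $N$ the last expression is at most $N/2^{(\log N)^{3/4+\varepsilon/2}}$. Part (b) follows from [16].

For (c), let $H$ be the complete graph. Then $D=1$ and $\gamma K\le\gamma n\le1$, while (13) gives $T^*\ge\log_2N\ge\frac12\log_2n$. ■
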